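# On Bregman Distances and Bifunctions with Quasiconvex Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be an open convex subset of a Banach space $X$ of dimension at least two. Let $D$ be a bifunction on $C$ which vanishes on the diagonal, is positive off it, and is continuous in its first argument. We prove that all the differences $D(\cdot,y)-D(\cdot,z)$ are quasiconvex if and only if $D$ is either a Bregman distance divided by a positive affine function, or a logarithmic divergence. In both cases the generating function may be nonsmooth. In finite dimensions the continuity assumption is not needed. When $C=X$, only Bregman distances occur. For such bifunctions on $X$, the additive separability condition of Burachik and Martínez-Legaz can therefore be weakened to quasiconvexity of the differences, and convexity becomes a conclusion. Under continuity, positivity can be relaxed to nonnegativity together with a general position condition on four of the functions $D(\cdot,y)$. We show that three functions do not suffice, and that the result fails in dimension one.

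## 1 Introduction

This paper is concerned with the problem of recognizing a Bregman distance when no generating function is given. Let $C$ be an open convex subset of a Banach space $X$. The Bregman distance of a differentiable convex function $h:C\to\mathbb R$ is
$$D_h(x,y):=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$
Burachik and Martínez-Legaz [5, Theorem 4.1] proved that $D:C\times C\to\mathbb R$ has this form if and only if

(a) each $D(\cdot,y)$ is convex and differentiable,

(b) $D$ vanishes on the diagonal,

(c) $\nabla_1D(x,y)$ is the sum of a function of $x$ and a function of $y$,

(d) $\nabla_1D$ vanishes on the diagonal.

The decisive condition is (c), which says that every difference $D(\cdot,y)-D(\cdot,z)$ is affine. We replace it by the much weaker condition

**(Q)** $D(\cdot,y)-D(\cdot,z)$ is quasiconvex for all $y,z\in C$.

For differentiable $D$, condition (Q) asks that $\nabla_1D(\cdot,y)-\nabla_1D(\cdot,z)$ be quasimonotone [10] instead of constant. In general, it means that the additively weighted Voronoi cells
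$$\{x\in C:\ D(x,y_i)+t_i\le D(x,y_j)+t_j\text{ for all }j\}$$
are convex for every choice of sites $y_j$ and weights $t_j$.

Suppose that $\dim X\ge2$, and that $D$ vanishes on the diagonal and is positive elsewhere. If $X$ is infinite dimensional, suppose also that $D$ is continuous in its first argument. Our main result, Theorem 4.4, determines all such $D$ that satisfy (Q). They are the Bregman distances divided by a positive affine function of $x$, and the logarithmic divergences of Pal and Wong [16, 18], with subgradients in place of gradients. It follows that (Q) characterizes Bregman distances among these bifunctions when $C=X$. On any other open convex set, it suffices to know in addition that *one* nonconstant difference is affine on some open subset (Corollary 4.5). We also treat bifunctions with zeros off the diagonal, under a general position condition. The only differentiable generators left out are those whose gradients lie on a line, and in that case (Q) cannot replace (c).

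Other characterizations of Bregman distances rely on the optimality of the mean [1, 3], on an identity for Jensen gaps [6], on regenerating $D$ from its sections [15], or, up to a change of variables, on a bias–variance decomposition [9]. Like (c), each of these prescribes an exact identity or an exact minimizer, whereas (Q) only asks that certain sets be convex. It is well known that Bregman distances have convex weighted cells [4, 14]. To our knowledge, the converse classification is new. The logarithmic family has also appeared in a different converse theorem: Wong [18] showed that a smooth, dually projectively flat statistical manifold of nonzero constant curvature is locally induced by a logarithmic divergence. Condition (Q) is the analogue, for ordinary segments, of Loeper's property in optimal transport [12].

Our proof uses two older ideas. The first is the lifting of compatible bisecting hyperplanes to affine functions. It appears in the work of Aurenhammer and Imai on affine Voronoi diagrams [2] and, with a condition on quadruples, in that of Gilboa and Schmeidler [7]. The second is that translation invariance leaves only linear and exponential scales, as in Nagumo's theorem on means [13]. Our example with three functions is one of the webs of Graf and Sauer [8].

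Section 2 collects some facts on quasi-affine functions. In Section 3 we describe the families of functions with continuous quasiconvex differences that contain four functions in general position. Section 4 contains the characterizations and the examples.

## 2 Preliminaries

Unless otherwise stated, $X$ is a real Banach space of dimension at least two, $X^*$ is its dual, and $C\subseteq X$ is nonempty, open and convex. We denote by $\mathcal A$ the space of continuous affine functions on $X$. A *hyperplane* is the zero set of a nonconstant element of $\mathcal A$, and a *flat* is a nonempty intersection of two distinct hyperplanes.

We use the following elementary facts freely. An element of $\mathcal A$ that vanishes on a hyperplane or a flat is a linear combination of its defining equations. A hyperplane or flat that meets an open set is the affine hull of its intersection with that set. A flat and a point outside it lie in exactly one hyperplane.

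A function $f:C\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex, and *quasi-affine* if both $f$ and $-f$ are quasiconvex. The latter means that $f$ is monotone on every segment. We call $p\in C$ *regular* for $f$ if every neighborhood of $p$ contains points where $f>f(p)$ and points where $f<f(p)$.

**Lemma 2.1** *Let $f:C\to\mathbb R$ be continuous and quasi-affine, let $p\in C$, and put $c:=f(p)$.*

(i) *If $\{f>c\}$ is nonempty, then it equals $C\cap\{a>0\}$ for some nonconstant $a\in\mathcal A$.*

(ii) *If $p$ is regular, then $\operatorname{sgn}(f-c)=\operatorname{sgn}a$ on $C$ for some nonconstant $a\in\mathcal A$.*

(iii) *If $p$ is not regular, then $f=c$ on some nonempty open set.*

*Proof* For (i), separate the open convex set $\{f>c\}$ from its convex complement in $C$.

For (ii), use (i) to write $\{f>c\}=C\cap\{a>0\}$ and $\{f<c\}=C\cap\{b<0\}$. Regularity gives $a(p)=b(p)=0$. No point near $p$ satisfies $b<0<a$, so $b$ is a positive multiple of $a$.

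For (iii), we may assume that $f\ge c$ on a ball $B\subseteq C$ centered at $p$. By (i), either $f=c$ on $B$, or $f=c$ on $B\cap\{a\le0\}$, where $a(p)\le0$. Both sets have interior points. $\square$

In case (ii) we call $\{a=0\}$ the *level hyperplane* of $f$ through $p$.

We will need the following classical property of Cauchy's equation (see [11]).

**Fact 2.2** Suppose that $\varphi(t+t')=\varphi(t)+\varphi(t')$ for all $t,t'\in\,]-\varepsilon,\varepsilon[$. If the real function $\varphi$ is bounded above or below on a nonempty open subinterval, then it is linear on $]-\varepsilon,\varepsilon[$.

The next lemma is a standard fact of incidence geometry.

**Lemma 2.3** *Let $Y$ be a set with at least three elements. Suppose that certain subsets, called blocks, are such that any two distinct elements lie in exactly one block. Then either some block omits at most one element of $Y$, or there are four elements no three of which lie in a block.*

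*Proof* We may assume that some $y_1,y_2,y_3$ do not lie in one block. If an element lies outside the three blocks that they determine, we are done. Suppose next that two of these blocks contain further elements, say $z$ in the block of $y_1,y_2$ and $z'$ in the block of $y_1,y_3$. Then $y_2,y_3,z,z'$ are as required. In the remaining case, one of the three blocks omits only one element. $\square$

**Definition 2.4** Four functions $u_1,\dots,u_4:C\to\mathbb R$ are *in general position* if $C$ contains a nonempty relatively open subset $V$ of a two-dimensional affine subspace such that $(u_i-u_k,u_j-u_k)$ is injective on $V$ for all distinct $i,j,k$.

Finally, let $h:C\to\mathbb R$ be continuous and convex, and let $\sigma:C\to X^*$ be a selection of $\partial h$. The associated Bregman distance is
$$D_h^\sigma(x,y):=h(x)-h(y)-\langle x-y,\sigma(y)\rangle .$$
We recall from [17] that a lower semicontinuous convex function on a Banach space is continuous in the interior of its domain. We also recall that the gradient of a continuous, Gâteaux differentiable convex function is norm-to-weak\* continuous.

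## 3 Families of Functions with Quasiconvex Differences

In this section, $\mathcal U$ is a family of real functions on $C$ such that $u-v$ is continuous and quasiconvex for all $u,v\in\mathcal U$. All these differences are then quasi-affine. For indexed members of $\mathcal U$ we write $f_{ij}:=u_i-u_j$.

**Definition 3.1** A *scale* is given either by a nonzero $m\in\mathcal A$ or by a nonzero $\alpha\in\mathbb R$. For $\ell\in\mathcal A$ and $t\in\mathbb R$ we define, respectively,
$$\begin{aligned}
\tau_t\ell&:=\ell+tm, &\rho(\ell)&:=\ell/m\ \text{ on }\{m>0\} &&\text{(fractional scale)},\\
\tau_t\ell&:=e^{\alpha t}\ell, &\rho(\ell)&:=\alpha^{-1}\log(\alpha\ell)\ \text{ on }\{\alpha\ell>0\} &&\text{(logarithmic scale)}.
\end{aligned}$$
Functions $\ell_i\in\mathcal A$ *represent* functions $u_i$ on a set $W$ if all $\rho(\ell_i)$ are defined on $W$ and $u_i-\rho(\ell_i)$ does not depend on $i$ there. In a fractional scale, we call $\ell_1,\ell_2,\ell_3$ *independent* if $\ell_1-\ell_3$, $\ell_2-\ell_3$ and $m$ are linearly independent. In a logarithmic scale, we call them independent if they are linearly independent.

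Wherever the terms are defined, we have $\rho(\tau_t\ell)=\rho(\ell)+t$ and
$$\operatorname{sgn}\big(\rho(\ell)-\rho(\ell')-t\big)=\operatorname{sgn}(\ell-\tau_t\ell').\tag{3.1}$$
If $\ell_i,\ell_j,\ell_k$ are independent, then
$$\ell_i-\tau_c\ell_j\ \text{ and }\ \ell_i-\tau_{c'}\ell_k\ \text{ are linearly independent for all }c,c'\in\mathbb R.\tag{3.2}$$
Adding a constant $t$ to $u_i$ corresponds to replacing $\ell_i$ by $\tau_t\ell_i$, and this does not affect independence.

### 3.1 The Local Representation

We first construct a scale from four functions.

**Proposition 3.2** *Let $u_1,\dots,u_4\in\mathcal U$ be in general position. Then there are a scale and $\ell_1,\dots,\ell_4\in\mathcal A$ such that any three of the $\ell_i$ are independent and represent the corresponding $u_i$ on some nonempty open subset of $C$.*

*Proof* **Step 1: normalization.** Let $V$ be as in Definition 2.4. By invariance of domain, each $(f_{ik},f_{jk})$ is a homeomorphism of $V$ onto an open subset of $\mathbb R^2$. After adding constants, we may assume that the $u_i$ agree at some $x_0\in V$.

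For $s\in\mathbb R^4$ put $v_i:=u_i+s_i$. If $s$ is small, then $v_i,v_j,v_k$ agree at a unique point $p_{ijk}(s)\in V$, which depends continuously on $s$. Every ordering of their three values, with or without ties, occurs at some point of $V$.

For $s=(0,0,0,\eta)$ with small $\eta>0$, we have $p_{123}(s)=x_0$ and $v_4(x_0)\ne v_1(x_0)$. Replace $u_4$ by $u_4+\eta$. By continuity there is an interval $J=\,]-\delta,\delta[$ such that, for all $s\in J^4$, the points $p_{ijk}(s)$ exist and the four functions $v_i$ do not all agree at any point of $V$.

**Step 2: lifts.** Fix $s\in J^4$. A *lift* of $s$ on $I\subseteq\{1,2,3,4\}$ is a family $(\ell_i)_{i\in I}$ in $\mathcal A$ such that
$$\operatorname{sgn}(\ell_i-\ell_j)=\operatorname{sgn}(v_i-v_j)\quad\text{on }C,\qquad i,j\in I.$$
This notion involves only the $s_i$ with $i\in I$. The point $p_{ijk}(s)$ is regular for $v_i-v_j$. By Lemma 2.1 there is $a_{ij}\in\mathcal A$ having the sign of $v_i-v_j$ on $C$, and it is unique up to a positive factor. In particular, lifts on pairs exist. We claim:

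(L) *A lift on a pair extends uniquely to each triple containing that pair, and the two extensions together form a lift on $\{1,2,3,4\}$.*

Let $(\ell_i,\ell_j)$ be a lift, and let $k,l$ be the other indices. The hyperplanes $\{a_{ik}=0\}$ and $\{a_{jk}=0\}$ are distinct, since $v_i=v_k\ne v_j$ somewhere. They meet in a flat $F_{ijk}$ containing $p_{ijk}(s)$. The function $\ell_i-\ell_j$ vanishes on $F_{ijk}\cap C$, so
$$\ell_i-\ell_j=\lambda a_{ik}-\mu a_{jk}$$
for unique $\lambda,\mu\in\mathbb R$. Evaluating where $v_i>v_j=v_k$ gives $\lambda>0$, and evaluating where $v_i=v_k>v_j$ gives $\mu>0$. Hence $\ell_k:=\ell_i-\lambda a_{ik}=\ell_j-\mu a_{jk}$ is the unique extension to $\{i,j,k\}$. Define $\ell_l$ in the same way.

The difference $\ell_k-\ell_l$ vanishes on $F_{ikl}$ and at $p_{jkl}(s)$. Both lie in $\{a_{kl}=0\}$, and $p_{jkl}(s)\notin F_{ikl}$ by Step 1. Thus $\ell_k-\ell_l$ is a multiple of $a_{kl}$. The factor is positive, because $\ell_k>\ell_i>\ell_l$ wherever $v_k>v_i>v_l$. This proves (L).

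By (L), any two lifts $(\ell_i)$ and $(\ell_i')$ of $s$ on all four indices satisfy
$$\ell_i'=\lambda\ell_i+b,\qquad i=1,\dots,4,\tag{3.3}$$
for some $\lambda>0$ and $b\in\mathcal A$. Any two of these equations determine $\lambda$ and $b$.

**Step 3: separation of the variables.** We construct maps $L_i:J\to\mathcal A$ such that $(L_i(s_i))_{i=1}^4$ is a lift of $s$ for every $s\in J^4$.

Fix a lift $(\ell_1^0,\ell_2^0)$ on $\{1,2\}$ for $s_1=s_2=0$. For $k=3,4$, let $L_k(s_k)$ be its extension to the index $k$. By (L), $(\ell_1^0,\ell_2^0,L_3(s_3),L_4(s_4))$ is a lift of $(0,0,s_3,s_4)$. For arbitrary $s\in J^4$, extend the last two entries to a lift $(\Lambda_1,\Lambda_2,L_3(s_3),L_4(s_4))$ of $s$.

The function $\Lambda_1$ does not depend on $s_2$. We may therefore compute it with $s_2=0$, in which case $\Lambda_2=\ell_2^0$. Then $\Lambda_1$ is the extension of the pair $(\ell_2^0,L_3(s_3))$, so it does not depend on $s_4$. It is also the extension of $(\ell_2^0,L_4(s_4))$, so it does not depend on $s_3$. Hence we may write $\Lambda_1=L_1(s_1)$. Symmetrically, $\Lambda_2=L_2(s_2)$.

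**Step 4: translations.** Adding the same number $t$ to all the $s_i$ does not change the lifts. By (3.3), for $|s_i|,|t|<\delta/2$ we have $L_i(s_i+t)=\lambda L_i(s_i)+b$. The equations with $i=1,2$ show that $(\lambda,b)$ does not depend on $s_3,s_4$, and those with $i=3,4$ show that it does not depend on $s_1,s_2$. Thus
$$L_i(r+t)=\lambda(t)L_i(r)+b(t),\qquad |r|,|t|<\delta/2 .$$
Since $L_1(0)\neq L_2(0)$, it follows that, for $|t|,|t'|<\delta/4$,
$$\lambda(t+t')=\lambda(t)\lambda(t'),\qquad b(t+t')=\lambda(t)b(t')+b(t).\tag{3.4}$$

Suppose first that $\lambda=1$ on $]-\delta/4,\delta/4[$. Let $x$ belong to the nonempty open set $\{|f_{12}|<\delta/8\}$. For $\delta/8<t<\delta/4$ we have $L_1(t)(x)>L_2(0)(x)$, so $b(t)(x)$ is bounded below on this interval. By Fact 2.2, $b(t)(x)$ is linear in $t$ for $|t|<\delta/4$. An affine function is determined by its values on an open set, so $b(t)=tm$ for some $m\in\mathcal A$.

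Suppose instead that $\lambda(t_0)\ne1$ for some $|t_0|<\delta/4$. Interchanging $t$ and $t'=t_0$ in (3.4) gives $b(t)=(1-\lambda(t))b_0$, where $b_0:=b(t_0)/(1-\lambda(t_0))$. After subtracting $b_0$ from all the $L_i$, we have $L_i(t)=\lambda(t)L_i(0)$. At $p=p_{123}(0)$, the number
$$(\lambda(t)-1)L_1(0)(p)=L_1(t)(p)-L_2(0)(p)$$
has the sign of $t$. Hence $\log\lambda$ has a constant nonzero sign on $]0,\delta/4[$. Fact 2.2 gives $\lambda(t)=e^{\alpha t}$ with $\alpha\ne0$.

In both cases, with $\ell_i:=L_i(0)$, we have $L_i(t)=\tau_t\ell_i$ for $|t|<\delta/4$.

**Step 5: the representation.** Fix distinct $i,j,k$, and let $p:=p_{ijk}(0)$. Then $\ell_i(p)=\ell_j(p)=\ell_k(p)$, and $\tau_t\ell_i(p)>\ell_j(p)$ for small $t>0$. According to the case, this gives $m(p)>0$ or $\alpha\ell_i(p)>0$. So we have a scale, and $\rho(\ell_i),\rho(\ell_j),\rho(\ell_k)$ are defined near $p$.

For $x$ near $p$ and $t:=f_{ij}(x)$, the lifting property gives $\ell_i(x)=\tau_t\ell_j(x)$. By (3.1), $f_{ij}=\rho(\ell_i)-\rho(\ell_j)$ near $p$, and the same holds for the other pairs. Finally, $\ell_i-\ell_k$ and $\ell_j-\ell_k$ are linearly independent and vanish at $p$, while $m$ (respectively, $\ell_k$) does not vanish at $p$. Hence $\ell_i,\ell_j,\ell_k$ are independent. $\square$

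### 3.2 Extension Properties

We now extend the representation, first to all of $C$ and then to all of $\mathcal U$.

**Lemma 3.3** *If independent $\ell_1,\ell_2,\ell_3$ represent $u_1,u_2,u_3\in\mathcal U$ on a nonempty open set $W\subseteq C$, then they represent them on $C$.*

*Proof* We may assume that $W$ is a ball. Let $\Omega$ be the largest connected open subset of $C$ that contains $W$ and on which the representation holds. Put $H_{ij}(c):=\{\ell_i=\tau_c\ell_j\}$.

By (3.1) and (3.2), every point of $\Omega$ is regular for $f_{ij}$. Thus $I_{ij}:=f_{ij}(\Omega)$ is an open interval, and Lemma 2.1 gives
$$\{f_{ij}=c\}=C\cap H_{ij}(c),\qquad c\in I_{ij}.\tag{3.5}$$
The set $S_{ij}:=f_{ij}^{-1}(I_{ij})$ is open and convex, and it contains $\Omega$. If $m$ (respectively, $\ell_i$ or $\ell_j$) vanished at a point of $S_{ij}$, that point would lie in $H_{ij}(c)$ for every $c$, contrary to (3.5). By connectedness, $\rho(\ell_i)$ and $\rho(\ell_j)$ are defined on $S_{ij}$, and by (3.5) their difference is $f_{ij}$ there. The maximality of $\Omega$ now yields
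$$\Omega=S_{ij}\cap S_{ik}\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
In particular, $\Omega$ is convex.

Let $p\in C$ be a boundary point of $\Omega$. It lies outside at least two of the three sets, say $S_{ij}$ and $S_{ik}$. By continuity, $c:=f_{ij}(p)$ and $c':=f_{ik}(p)$ are endpoints of $I_{ij}$ and $I_{ik}$, and $p\in H_{ij}(c)\cap H_{ik}(c')$. By (3.2), the boundary of $\Omega$ in $C$ is therefore contained in a finite union $Z$ of flats.

The set $C\setminus Z$ is connected. Indeed, given $x,x'\in C\setminus Z$, choose $z\in C$ outside the finitely many hyperplanes spanned by one of the flats and one of $x,x'$. Then $[x,z]\cup[z,x']$ avoids $Z$.

It follows that $\Omega\supseteq C\setminus Z$. Being open, convex and dense in $C$, the set $\Omega$ equals $C$. $\square$

**Theorem 3.4** *Let $\mathcal U$ be a family of real functions on $C$ with continuous quasiconvex differences, and suppose that it contains four functions in general position. Then there are a scale and a function $g:C\to\mathbb R$ such that every $v\in\mathcal U$ has the form $v=g+\rho(\ell)$, where $\ell\in\mathcal A$ and $\rho(\ell)$ is defined on all of $C$.*

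*Proof* By Proposition 3.2 and Lemma 3.3, the four functions have the form $u_i=g+\rho(\ell_i)$ on $C$, and any three of the $\ell_i$ are independent. Subtracting $g$ from all members of $\mathcal U$, we may assume that $g=0$.

Let $v\in\mathcal U$. It suffices to prove that $v=\rho(\ell)$ on some nonempty open set, for some $\ell\in\mathcal A$. To see this, note that $\ell_i,\ell_j,\ell$ are then independent for some $i,j\in\{1,2,3\}$. In a logarithmic scale this holds because the three subspaces $\operatorname{span}\{\ell_i,\ell_j\}$ have only $0$ in common. In a fractional scale it holds because the three side lines of a triangle in $\mathcal A/\mathbb Rm$ have no common point. Lemma 3.3, applied to $u_i,u_j,v$, then finishes the proof.

If some $v-u_i$ is constant on a nonempty open set, we are therefore done. Otherwise, by Lemma 2.1, each $v-u_i$ has a level hyperplane $H_i(x)$ through each $x\in C$. No three of $H_1(x),\dots,H_4(x)$ coincide. Indeed, $f_{ij}$ and $f_{ik}$ would then be constant on the part of one hyperplane lying in $C$, contrary to (3.2).

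If possible, choose $x$ so that three of the $H_i(x)$ are distinct. Otherwise choose any $x\in C$. Write $H_i:=H_i(x)$. After relabeling, either $H_1,H_2,H_3$ are distinct, or $H_1=H_3\ne H_2=H_4$. After adding constants to the $u_i$, we also have $u_i(x)=v(x)$ for all $i$.

The function $\ell_1-\ell_2$ vanishes on $H_1\cap H_2$, so it is a linear combination of the equations of $H_1$ and $H_2$. Hence there is $\ell\in\mathcal A$ with $\ell=\ell_1$ on $H_1$ and $\ell=\ell_2$ on $H_2$. The function $v':=\rho(\ell)$ is defined on an open ball $B\subseteq C$ centered at $x$, and
$$v'=v\quad\text{on }(H_1\cup H_2)\cap B.\tag{3.6}$$

*Case 1: $H_1,H_2,H_3$ are distinct.* The function $v-u_3$ takes both signs on $H_1\cap B$ and on $H_2\cap B$. Hence it takes every sufficiently small value $c\neq0$ on each of these sets. Let $H$ be its level hyperplane for the value $c$, and put $K:=\{\ell=\tau_c\ell_3\}$. By (3.6), $K$ is a hyperplane, and $K\cap H_1$ and $K\cap H_2$ are flats contained in $H$.

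These flats are distinct. Otherwise both would equal $H_1\cap H_2$ and contain $x$, which would force $c=0$. Hence $K=H$. Thus $v=v'$ on the nonempty open set $B\cap\{0<|v'-u_3|<\varepsilon\}$ for small $\varepsilon>0$.

*Case 2: at every point of $C$ the four hyperplanes coincide in two pairs.* Here $\ell_4-\ell_2$ is an equation of $H_2$, so $\ell=\ell_2+\theta(\ell_4-\ell_2)$ for some $\theta\in\mathbb R$. In either scale it follows that $v'-u_2$ is a function of $f_{24}$ on $B$.

The function $f_{24}$ takes both signs on $H_1\cap B$. So for every $q$ near $x$ there is $q'\in H_1\cap B$ with $f_{24}(q')=f_{24}(q)$. Since $H_1(q')=H_1=H_3(q')$, we have $H_2(q')=H_4(q')$. This hyperplane is then the level hyperplane of $f_{24}$ through $q'$, so it contains $q$. Using (3.6), we obtain
$$(v-u_2)(q)=(v-u_2)(q')=(v'-u_2)(q')=(v'-u_2)(q).$$
Thus $v=v'$ near $x$. $\square$

## 4 A Characterization of Bregman and Logarithmic Distances

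Throughout this section, $D:C\times C\to\mathbb R$ is nonnegative and vanishes on the diagonal. We call $D$ *positive* if $D(x,y)>0$ whenever $x\ne y$, and we write $f_{yz}:=D(\cdot,y)-D(\cdot,z)$. The first three lemmas show how positivity supplies the hypotheses of Theorem 3.4.

**Lemma 4.1** *Let $D$ be positive and satisfy* (Q)*, and let $y\ne z$. Then $f_{yz}$ is nondecreasing along the line directed from $y$ to $z$. If $p,q\in[y,z]$ and $p$ strictly precedes $q$, then*
$$f_{yz}(q)-f_{yz}(p)\ \ge\ D(p,q)+D(q,p)\ >\ 0.\tag{4.1}$$

*Proof* The function $f_{yz}$ is monotone on the line, and $f_{yz}(y)<0<f_{yz}(z)$. This gives the first assertion. In the decomposition $f_{yz}=f_{yp}+f_{pq}+f_{qz}$, all three terms are therefore nondecreasing. The middle one increases by $D(p,q)+D(q,p)$ from $p$ to $q$. $\square$

**Lemma 4.2** *Let $D$ be positive and satisfy* (Q)*, and suppose that all $f_{yz}$ are continuous. Then four of the functions $D(\cdot,y)$ are in general position.*

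*Proof* By restriction to a plane, we may assume that $X=\mathbb R^2$. A *chord* is a nonempty intersection of $C$ with a line.

We first show that no $f_{yz}$ with $y\ne z$ is constant on a nonempty open set. Suppose that $\{f_{yz}=c\}$ has interior points. Interchanging $y$ and $z$ if necessary, we may assume that $\{f_{yz}>c\}$ is nonempty. By Lemma 2.1(i), it equals $C\cap\{a>0\}$ for some $a\in\mathcal A$. On the chord $K:=C\cap\{a=0\}$ we have $f_{yz}=c$, and by Lemma 2.1(ii) no point of $K$ is regular. Hence, near each point of $K$, we have $f_{yz}=c$ on the side $\{a\le0\}$.

Since $f_{yz}(y)\ne f_{yz}(z)$, one of $y,z$ lies off $K$. Call it $y'$, and call the other one $z'$. Let $G$ be the open side of $K$ in $C$ that does not contain $y'$. For $w\in G$, the segment $]y',w[$ meets $K$ at a point $p$. By (4.1), $p$ is regular for $f_{y'w}$, so the level set of $f_{y'w}$ through $p$ is a chord $L$.

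Suppose that $L\neq K$, and choose $q\in L$ close to $p$ with $a(q)<0$. Near $q$, the functions $f_{z'w}$ and $f_{y'w}$ differ by a constant. Hence $q$ is regular for $f_{z'w}$, and its level chord is also $L$. It follows that $f_{yz}$ is constant on $L$. This is impossible, because $L$ contains both $p$ and points where $a>0$. Therefore $L=K$, and
$$f_{ww'}\ \text{is constant on }K\ \text{ for all }w,w'\in G.\tag{4.2}$$

Take distinct $p_1,p_2\in K$, with midpoint $e$, and fix $w_0\in G$. For $w\in\,]p_i,w_0]$, inequality (4.1) gives $D(p_i,w)\le f_{p_iw_0}(w)-f_{p_iw_0}(p_i)$, which tends to $0$ as $w\to p_i$. So we can choose $w_i\in G$ with $D(p_i,w_i)<D(p_i,e)$ for $i=1,2$.

The function $f_{w_1e}$ is negative at $p_1$ and nonnegative at $e$, so it is nonnegative at $p_2$. Thus $D(p_2,w_1)\ge D(p_2,e)>D(p_2,w_2)$, that is, $f_{w_1w_2}(p_2)>0$. Symmetrically, $f_{w_1w_2}(p_1)<0$. This contradicts (4.2).

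By Lemma 2.1, all nonempty level sets of all $f_{yz}$ with $y\ne z$ are therefore chords. Fix $x_0\in C$. For each chord $K$ through $x_0$, the relation "$f_{yz}$ is constant on $K$" is an equivalence relation on $C$. Call its classes with at least two elements *blocks*. As $K$ varies, any two distinct points lie in exactly one block. A block arising from $K$ contains at most one point of $K$, by (4.1). Lemma 2.3 thus provides $y_1,\dots,y_4$, no three of which lie in a block.

Suppose that, for some distinct $i,j,k$, the map $(f_{y_iy_k},f_{y_jy_k})$ is not injective on any neighborhood of $x_0$. Then both components are constant on chords passing arbitrarily close to $x_0$. Taking a subsequence with convergent directions and using continuity, we find a chord through $x_0$ on which both are constant. This puts $y_i,y_j,y_k$ in a block, a contradiction. $\square$

**Lemma 4.3** *Let $2\le\dim X<\infty$, and let $D$ be positive and satisfy* (Q)*. Then all $f_{yz}$ are continuous.*

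*Proof* Let $f$ be any quasi-affine function on $C$. Let $K$ be a hyperplane meeting $C$, with open sides $K^-,K^+$ in $C$. We say that $f$ *jumps across* $K$ if its supremum on one side is smaller than its infimum on the other. We need three observations.

First, $f$ jumps across at most countably many hyperplanes, because a rational number in the gap determines $K$.

Second, every discontinuity point $p$ of $f$ lies on such a hyperplane. Indeed, there are $c<c'$ such that $p$ is in the closures of both $\{f<c\}$ and $\{f>c'\}$. Separate each of these sets from its convex complement in $C$. We obtain nonconstant $a,b\in\mathcal A$, vanishing at $p$, with $f<c$ on $C\cap\{a<0\}$ and $f>c'$ on $C\cap\{b>0\}$. These two sets are disjoint, so $b$ is a positive multiple of $a$.

Third, if $f$ jumps across $K$, then it has limits from $K^-$ and from $K^+$ at every $p\in K\cap C$, and these limits do not depend on $p$. Say that $f$ is larger on $K^+$, and let $c>\inf_{K^+}f$. Suppose that $p$ is in the closure of $\{f>c\}$. A hyperplane separating $\{f>c\}$ from $\{f\le c\}$ then passes through $p$ and has $K^-$ on one side, so it is $K$. This gives $f>c$ on $K^+$, a contradiction. Hence the limit from $K^+$ is $\inf_{K^+}f$. Likewise, the limit from $K^-$ is $\sup_{K^-}f$.

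By the second observation, a discontinuous $f_{yz}$ has a discontinuous restriction to some plane. We may thus assume that $X=\mathbb R^2$. Let $\mathcal J$ be the set of lines across which some $f_{yz}$ jumps, and suppose that $\mathcal J\neq\emptyset$.

Fix $K\in\mathcal J$. If $f_{yz}$ jumps across $K$, let $j(y,z)$ be its limit from $K^+$ minus its limit from $K^-$. Otherwise put $j(y,z):=0$; in that case $f_{yz}$ is continuous at all but countably many points of $K\cap C$. Evaluating at a point outside the exceptional sets gives $j(y,z)+j(z,w)=j(y,w)$. Since $j$ is not identically zero, every $f_{ww'}$ either jumps across $K$ or is the difference of two functions $f_{wy},f_{w'y}$ that do. Consequently:

(∗) *For $K\in\mathcal J$, every $f_{ww'}$ has one-sided limits that are constant along $K\cap C$.*

In particular, distinct lines of $\mathcal J$ do not meet in $C$, since a function jumping across one of them would violate (∗) on the other.

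We show next that $\mathcal J$ is countable. Take $K\in\mathcal J$ and distinct $w,w'\in K\cap C$. The function $f_{ww'}$ is not constant on $K\cap C$. By monotonicity on transversal lines, its values there lie between its two one-sided limits. So $j(w,w')\ne0$, and we may assume that $j(w,w')>0$. For $y\in K^-$ and $z\in K^+$, Lemma 4.1 gives $j(y,w)\ge0$ and $j(w',z)\ge0$, whence $j(y,z)>0$. We can choose $y,z$ in a fixed countable dense subset of $C$, so countability follows from the first observation.

The set $Z:=C\cap\bigcup\mathcal J$ is closed in $C$. To see this, let lines $K_n\in\mathcal J$ converge to a line $K$ that meets $C$, and suppose that $K\notin\mathcal J$. Take distinct $w,w'\in K\cap C$ and two distinct continuity points $p,q\in[w,w']$ of $f_{ww'}$. Approximating $p$ and $q$ by points of $K_n$ and using (∗), we get $f_{ww'}(p)=f_{ww'}(q)$. This contradicts (4.1).

Since $\mathcal J$ is countable, there is $q\in C\setminus Z$. The set $\Omega:=\{x\in C:[q,x]\cap Z=\emptyset\}$ is open. It is also convex, being an intersection of $C$ with half-planes. Let $p$ be the first point of $Z$ on some segment from $q$ to $Z$, and let $K\in\mathcal J$ contain $p$. Every other line of $\mathcal J$ has $q$, $p$ and all of $K\cap C$ strictly on one side. Hence $[q,p'[\,\subseteq\Omega$ for every $p'\in K\cap C$.

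All differences are continuous on $\Omega$. Apply Lemma 4.2, Proposition 3.2 and Lemma 3.3 on $\Omega$. They give $y_1,y_2,y_3$ and independent $\ell_1,\ell_2,\ell_3$ that represent the functions $D(\cdot,y_i)$ on $\Omega$. Let $c$ and $c'$ be the limits of $f_{y_1y_2}$ and $f_{y_1y_3}$ along $K$ from the side of $q$. Passing to the limit, we see that $\ell_1-\tau_c\ell_2$ and $\ell_1-\tau_{c'}\ell_3$ both vanish on $K$. This contradicts (3.2), so $\mathcal J=\emptyset$. $\square$

We can now prove the main result.

**Theorem 4.4** *Let $C$ be a nonempty open convex subset of a real Banach space $X$ with $\dim X\ge2$. Let $D:C\times C\to\mathbb R$ be nonnegative and vanish on the diagonal. Assume one of the following:*

(A) *$D$ is positive and $X$ is finite dimensional;*

(B) *$D$ is positive and continuous in its first argument;*

(C) *$D$ is continuous in its first argument, and four of the functions $D(\cdot,y)$ are in general position.*

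*Then $D$ satisfies* (Q) *if and only if there are a continuous convex function $h:C\to\mathbb R$ and a selection $\sigma$ of $\partial h$ for which one of the following formulas holds on $C\times C$:*
$$D(x,y)=\frac{D_h^\sigma(x,y)}{m(x)},\tag{4.3}$$
*where $m\in\mathcal A$ is positive on $C$, or*
$$D(x,y)=\frac1\alpha\log\left(1-\frac{D_h^\sigma(x,y)}{h(x)}\right),\tag{4.4}$$
*where $\alpha\ne0$, $\alpha h<0$ on $C$, and the argument of the logarithm is positive on $C\times C$.*

*Proof* Suppose that (4.3) or (4.4) holds, and put $\ell_y:=D_h^\sigma(\cdot,y)-h\in\mathcal A$. In the scale given by $m$ or $\alpha$, the function $\rho(\ell_y)$ is defined on $C$, and
$$f_{yz}=\rho(\ell_y)-\rho(\ell_z).\tag{4.5}$$
Hence (Q) follows from (3.1).

Conversely, assume (Q). By Lemmas 4.2 and 4.3, in each of the three cases the family $\{D(\cdot,y):y\in C\}$ satisfies the hypotheses of Theorem 3.4. Thus $D(\cdot,y)=g+\rho(\ell_y)$ with $\ell_y\in\mathcal A$. According to the scale, put $h:=mg$ or $h:=-\alpha^{-1}e^{-\alpha g}$. Then
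$$D(\cdot,y)=\frac{h+\ell_y}{m}\qquad\text{or}\qquad D(\cdot,y)=\frac1\alpha\log(\alpha\ell_y)-\frac1\alpha\log(-\alpha h).$$
In both cases $D(\cdot,y)$ has the sign of $h+\ell_y$. Therefore $h\ge-\ell_y$ on $C$, with equality at $y$.

It follows that $h=\sup_y(-\ell_y)$ on $C$. So $h$ is convex and lower semicontinuous, hence continuous. The linear part $\sigma(y)$ of $-\ell_y$ belongs to $\partial h(y)$, and $h+\ell_y=D_h^\sigma(\cdot,y)$. Substitution gives (4.3) or (4.4). $\square$

For differentiable $h$, the substitution $\varphi:=\alpha^{-1}\log(-\alpha h)$ turns (4.4) into
$$D(x,y)=\alpha^{-1}\log\big(1+\alpha\langle x-y,\nabla\varphi(y)\rangle\big)-\varphi(x)+\varphi(y).$$
These are the logarithmic divergences of [16, 18]. The next result singles out the Bregman distances.

**Corollary 4.5** *Let $X$, $C$ and $D$ satisfy the assumptions of Theorem 4.4.*

(i) *If $C=X$, then $D$ has the form $D_h^\sigma$ if and only if* (Q) *holds.*

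(ii) *For arbitrary $C$, the bifunction $D$ has the form $D_h^\sigma$ if and only if* (Q) *holds and, for at least one pair $y,z$, the function $f_{yz}$ is affine and nonconstant on some nonempty open set.*

*In either case, $h$ is differentiable, so that $D=D_h$, if and only if each $D(\cdot,y)$ is differentiable at the single point $y$. This holds both in the Gâteaux and in the Fréchet sense.*

*Proof* Each of (A)–(C) implies that some $f_{yz}$ is nonconstant. The conditions are therefore necessary. Conversely, under (Q) we have (4.3) or (4.4), and hence (4.5).

If $C=X$, every positive affine function on $C$ is constant. In the logarithmic case all $f_{yz}$ would then be constant, which is excluded. In the fractional case $m$ is constant and can be absorbed into $h$. This proves (i).

Suppose now that $f_{yz}=a$ on an open set, with $a\in\mathcal A$ nonconstant. In the logarithmic case, $\ell_y=e^{\alpha a}\ell_z$ there, which is impossible on a segment along which $a$ varies. In the fractional case, $ma=\ell_y-\ell_z$ is affine there, so $m$ is constant. This proves (ii).

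The last assertion holds because $h-D(\cdot,y)\in\mathcal A$. $\square$

**Remark 4.6** Let $D$ satisfy conditions (a), (b) and (d) of the Introduction. Then $D$ is nonnegative and continuous in its first argument. Moreover, (C) holds whenever, for some $x_0\in C$, the set $Y:=\{\nabla_1D(x_0,y):y\in C\}$ contains four points no three of which are collinear.

Indeed, for each triple of these points, evaluating two of their differences at $e_1,e_2\in X$ gives a $2\times2$ determinant. This determinant is nonzero on a dense open subset of $X\times X$. Choose $e_1,e_2$ so that all four determinants are nonzero. On the plane $x_0+\operatorname{span}\{e_1,e_2\}$, differentiable convex functions are continuously differentiable, and the inverse function theorem gives general position.

If (c) also holds, then for any $y_0\in C$ the set $Y$ is a translate of the range of $-\nabla_1D(\cdot,y_0)$, so it is weak\* connected. By Lemma 2.3, either $Y$ contains four points as above, or it lies on a line. Hence, for open $C$, Corollary 4.5 contains [5, Theorem 4.1] except when the gradients are collinear. The next example shows that (Q) cannot replace (c) in that case.

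**Example 4.7** Let $X$ be any nonzero Banach space, let $C=X$, and fix $v\in X^*\setminus\{0\}$. The bifunction $D(x,y):=\langle x-y,v\rangle^4$ satisfies (a), (b) and (d). It also satisfies (Q), since each $f_{yz}$ is a monotone function of $\langle\cdot,v\rangle$. Its nonzero differences are cubic, whereas on $X$ both (4.3) and (4.4) have affine differences. So Theorem 4.4 fails if (A)–(C) are replaced by continuity alone. For $X=\mathbb R$ this $D$ is positive, so the assumption $\dim X\ge2$ is also needed.

The additional families in Theorem 4.4 occur even under (a), (b) and (d).

**Example 4.8** Let $X$ be a Hilbert space and $C\ne X$. By separation, there is a nonconstant $m\in\mathcal A$ that is positive on $C$. The bifunction $\|x-y\|^2/m(x)$ is positive and satisfies (a), (b), (d) and (Q). Its nonzero differences are not affine, so it is not a Bregman distance. Thus Corollary 4.5(i) fails on every proper open convex subset of $X$.

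On the open ball of radius $1/2$ centered at $0$, the choice $h(x)=e^{\|x\|^2/2}$ and $\alpha=-1$ in (4.4) gives
$$D(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\log\big(1+\langle x-y,y\rangle\big),$$
which has the same properties.

Our last example, based on a web of Graf and Sauer [8], shows that four functions cannot be replaced by three in (C).

**Example 4.9** Let $C$ be a small open disc centered at $(-1,0)\in\mathbb R^2$. For $(p,q)\in C$, let $t_1<t_2<t_3$ be the roots of $t^3+pt+q$, which are close to $-1,0,1$. For $c$ in the range of $t_i$, we have
$$\operatorname{sgn}(t_i-c)=(-1)^i\operatorname{sgn}(c^3+pc+q).$$
Hence each $t_i$ is quasi-affine. The gradient of $t_i$ is a nonzero multiple of $(t_i,1)$, so any two of the roots are local coordinates.

Put $u_1:=0$, $u_2:=t_1+1$ and $u_3:=1-t_3$. The roots sum to zero, so $u_3-u_2=t_2$. Thus all differences of the $u_i$ are quasi-affine, and these three functions satisfy the injectivity requirement of Definition 2.4. For $y\in C$, choose an index $i(y)$ that minimizes $u_i(y)$. All three indices occur near the center of $C$. Define
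$$D(x,y):=u_{i(y)}(x)-\min_j u_j(x).$$
Then $D$ is nonnegative, vanishes on the diagonal, is continuous in $x$, and satisfies (Q).

Under (4.3) or (4.4), the equations $\ell_y-\tau_c\ell_z$ of the level lines of a fixed difference span a space of dimension at most two. Here the equations $(p,q)\mapsto c^3+pc+q$, with $c$ in an interval, span a space of dimension three. Hence $D$ has neither form.
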